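# Data-driven bias bounds and honest confidence intervals in homoskedastic instrumental regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask when the regularisation bias in nonparametric instrumental regression can be bounded from the data, without a source condition. The law of the regressor and the instrument is known, has a bounded density ratio and defines an injective operator. The structural error is homoskedastic with unknown variance. We impose moment bounds and a weak approximation condition on observable regressions.

The answer depends on one separation property of the design, which holds for suitably censored regressors and fails for regressors without atoms. When it holds, we construct intervals with finite sample coverage whose expected length tends to zero uniformly over linear functionals of norm one. The length is $O(n^{-1/4})$ if the endogeneity is smooth, and this order cannot be improved. When the property fails, uniform shrinkage is impossible at every interior law with a conditionally normal response. In an example, an arbitrarily small fixed amount of censoring reduces the attainable length from at least order $(\log n)^{-1/2}$ to at most order $n^{-1/4}$.

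Key Words: Adaptation; bias-correction; censoring; homoskedasticity; instrumental regression; inverse problem; lower bound.

## 1 Introduction

Nonparametric instrumental regression is an ill-posed inverse problem, and its estimators carry a regularisation bias (see e.g. Darolles et al. (2011)). Building on Hall and Horowitz (2013), Florens, Horowitz and Van Keilegom (2016), henceforth FHV, propose to estimate this bias for a linear functional and to widen the confidence interval accordingly. They assume a known operator, homoskedastic errors of known variance, and source conditions of orders $\beta$ and $\gamma$ on the function and the functional. Their estimator has rate $n^{-(\beta+\gamma)/(2\beta+2)}$.

Their result leaves open whether a bias that matters can be estimated. Their cut-off $\alpha$ depends on $\beta$. Moreover, conditions 1–3 of their Proposition 5.1 imply that the regularisation bias is $o(\alpha^{\beta+\gamma})$, as one sees by applying the Cauchy–Schwarz inequality on each side of their second cut-off. The standard deviation is taken to be of exact order $\alpha^{\beta+\gamma}$, so the bias is negligible.

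We settle this question for instrumental regression with a known operator and a homoskedastic *structural* error, under conditions (C0)–(C3) below. FHV impose homoskedasticity on the reduced form error instead, and the difference turns out to be essential. We assume neither a source condition nor knowledge of the variance. The bias can then be bounded from the data, by a quantity that vanishes uniformly over functionals, if and only if the design has a separation property (S). Under (S) the length of our interval is governed by the smoothness of the endogeneity, not by that of the structural function. For geometrically decreasing singular values it attains the exponent of FHV without knowledge of $\beta\le 1$, where $\beta$ now refers to the endogeneity. No honest interval can follow that exponent beyond $\beta=1$.

Low (1997), Cai and Low (2004) and Armstrong and Kolesár (2018) show that honest intervals for linear functionals cannot adapt over symmetric convex classes. In instrumental regression, honest inference has relied on undersmoothing (Babii (2020)) or self-similarity (Chen et al. (2025)). Breunig and Chen (2024) obtain confidence sets by inverting adaptive tests of restrictions. Graham and Rotnitzky (2026) show that informative locally uniform inference can be impossible without further assumptions.

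Several of our tools are borrowed. Confidence sets based on an estimated quadratic loss, and their $n^{-1/4}$ barrier, appear in Li (1989), Baraud (2004) and Robins and van der Vaart (2006). The benefit of a solution lying on the boundary of a known ball is familiar in deterministic problems (Neubauer and Ramlau (2014)). Restrictions beyond mean independence are used for estimation by Dunker et al. (2014), and mass points of a regressor are used to test exogeneity by Caetano (2015). To our knowledge, property (S), its necessity and sufficiency, and the resulting optimal lengths are new.

The next section describes the model. Section 3 studies the point estimator, and Section 4 constructs the interval. Section 5 analyses the estimated bias bound, and Section 6 gives the coverage and the length. Lower bounds are proved in Section 7, and Section 8 works out an example.

## 2 A class of homoskedastic instrumental regression models

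We observe $n$ independent copies of $(Y,Z,W)$, where $n\ge4$ is even, $Z$ and $W$ are random vectors, and
$$Y=\varphi(Z)+V,\qquad E(V|W)=0,\qquad E(V^2|W)=\sigma^2. \tag{2.1}$$
Both $\varphi\in L^2(Z)$ and the constant $\sigma^2$ are unknown. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in all $L^2$ spaces. Let $Kh=E(h(Z)|W)$, with adjoint $K^*v=E(v(W)|Z)$. Throughout we assume:

**(C0)** The law of $(Z,W)$ is known and has a density bounded by $\kappa$ with respect to the product of its marginals. The space $L^2(Z)$ has infinite dimension, and $K$ is injective on it.

Then the Hilbert–Schmidt norm satisfies $\|K\|_{HS}^2\le\kappa$, and $|Ku|\le\kappa E|u(Z)|$ for integrable $u$. Let $(\lambda_j,\varphi_j,\psi_j)$ be the singular system of $K$, with $1=\lambda_1\ge\lambda_2\ge\dots>0$. Source conditions are expressed through $\|f\|_{[\beta]}^2=\sum_j\langle f,\varphi_j\rangle^2\lambda_j^{-2\beta}$.

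Fix a constant $B$ and orthogonal projections $\Pi_n$ on $L^2(Z)$ of rank at most $n$. The model $\mathcal P_n$ consists of all laws with the given marginal for $(Z,W)$ such that:

**(C1)** Equation (2.1) holds with $\sigma^2\le B$.

**(C2)** $E(Y^4|Z,W)\le B^2$.

**(C3)** $\|(\mathrm{Id}-\Pi_n)E(q(W)Y|Z)\|^2\le Bn^{-1/2}$ for every function $q$ with $|q|\le1$.

Condition (C3) concerns observable regressions only. It is of the kind used to estimate quadratic functionals at the parametric rate (Laurent (1996)). If $Z\in[0,1]$ and $\Pi_n$ averages over $n$ equal intervals, Hölder continuity of order $1/4$ with constant $B^{1/2}$ is enough.

The parameter of interest is $\theta=\langle\varphi,\mu\rangle$ for a known $\mu\in L^2(Z)$. Fix $0<\delta<1/2$. An interval $I$, possibly randomised, is *honest* if $P(\theta\in I)\ge1-\delta$ for all $P\in\mathcal P_n$. We compare its length $|I|$ with a version of the modulus of Donoho (1994):
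$$\omega^2(D)=\min_{u\in L^2(W)}\Big\{D\|\mu-K^*u\|^2+\frac{\|u\|^2}{n}\Big\}=\sum_j\frac{D\langle\mu,\varphi_j\rangle^2}{1+nD\lambda_j^2}.$$
The function $\omega^2$ is increasing and concave, and vanishes at zero. Since $1+x\ge x^\gamma$,
$$\omega^2(D)\le\|\mu\|_{[\gamma]}^2\,D^{1-\gamma}n^{-\gamma}\qquad(0\le\gamma\le1). \tag{2.2}$$

The separation property is the following.

**(S)** There are a function $q$ with $|q|\le1$ and $Eq(W)=0$, a finite set $F$ and a constant $c_q>0$ such that $E(q(W)|Z)\ge c_q$ almost surely on $\{Z\notin F\}$.

Since $E(q(W)|Z)$ has mean zero, (S) fails if $Z$ has no atoms. Here are two designs in which it holds.

**1. Example 1: A control group**

Suppose that $Z=0$ whenever $W$ lies in a set $W_0$ of probability $p_0>0$. Then (S) holds with $F=\{0\}$, $q=p_0-1_{W_0}$ and $c_q=p_0$.

**2. Example 2: A censored regressor**

Let $Z=\max(Z^*,z_0)$, where $Z^*$ is scalar, has no atoms, has compact support $\mathcal Z$, and satisfies $0<P(Z^*<z_0)<1$. Suppose that $(Z^*,W)$ has a bounded density ratio $k(z,w)$, and that $z\mapsto k(z,\cdot)$ is continuous into $L^1(W)$. Suppose also that no non-zero finite signed measure $m$ on $\mathcal Z$ satisfies $\int k(z,\cdot)m(dz)=0$. Then (C0) holds.

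By the Hahn–Banach theorem, the functions $E(q(W)|Z^*=\cdot)$ with bounded $q$ are dense in $C(\mathcal Z)$. Choose $b$ so that $1-b(z_0-Z^*)_+$ has mean zero, and approximate this function uniformly within $1/3$. After centring $q$, we have $E(q(W)|Z)\ge1/3$ on $\{Z>z_0\}$. Rescaling $q$ gives (S) with $F=\{z_0\}$, however small the censored fraction is.

## 3 Properties of the estimator

In Sections 3–6 we assume (S), fix $q$, and put $a=K^*q$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on the design, $q$, $B$ and $\delta$.

**Lemma 3.1.** *For some $t>0$, the operator $Ah=ah+t(K^*K)^2h$ satisfies $\langle h,Ah\rangle\ge(c_q/2)\|h\|^2$ for all $h\in L^2(Z)$.*

**Proof.** Since $|a|\le1$, we have $\langle h,ah\rangle\ge c_q\|h\|^2-(1+c_q)\|1_Fh\|^2$. If the claim failed for $t=1,2,\dots$, there would be unit vectors $h_t$ with
$$(1+c_q)\|1_Fh_t\|^2>c_q/2+t\|K^*Kh_t\|^2.$$
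Then $K^*Kh_t\to0$, so $h_t\to0$ weakly by injectivity. Multiplication by $1_F$ has finite rank, so $\|1_Fh_t\|\to0$. This is a contradiction. $\square$

Hence $\|f\|_*^2=\langle f,A^{-1}f\rangle$ defines a norm equivalent to $\|\cdot\|$. Put
$$y=E(Y|W),\qquad r_0=E(q(W)Y|Z),\qquad r=r_0+tK^*KK^*y,\qquad g=E(q(W)V|Z).$$
The function $g$ measures endogeneity, and it vanishes if $E(V|Z,W)=0$. Since $y=K\varphi$,
$$r=A\varphi+g. \tag{3.1}$$

For $\alpha>0$ and $f\in L^2(Z)$, consider the Tikhonov criterion
$$J_\alpha(f)=\min_{u\in L^2(W)}\{\|f-K^*u\|_*^2+\alpha^2\|u\|^2\}.$$
Let $u_\alpha$ be the minimiser for $f=\mu$, and let $\nu_\alpha=A^{-1}(\mu-K^*u_\alpha)$. The first order condition is $K\nu_\alpha=\alpha^2u_\alpha$. We estimate $\theta$ from the second half of the sample by
$$\hat\theta_\alpha=\frac2n\sum_{i>n/2}Y_i\Big\{u_\alpha(W_i)+q(W_i)\nu_\alpha(Z_i)+t(KK^*K\nu_\alpha)(W_i)\Big\}.$$

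**Proposition 3.2.** *Let $P\in\mathcal P_n$. The bias $b_\alpha$ of $\hat\theta_\alpha$ satisfies $b_\alpha^2\le J_\alpha(\mu)J_\alpha(g)$. There is a constant $C_1$ such that, if $D\ge1/n$, $\alpha^2=1/(nD)$ and $J_\alpha(g)\le D$, then*
$$E(\hat\theta_\alpha-\theta)^2\le C_1\omega^2(D).$$

**Proof.** By (3.1),
$$E\hat\theta_\alpha=\langle y,u_\alpha\rangle+\langle r,\nu_\alpha\rangle=\langle\varphi,K^*u_\alpha+A\nu_\alpha\rangle+\langle g,\nu_\alpha\rangle=\theta+\langle g,\nu_\alpha\rangle.$$
For any $v\in L^2(W)$, the first order condition gives
$$b_\alpha=\langle g-K^*v,A^{-1}(\mu-K^*u_\alpha)\rangle+\alpha^2\langle v,u_\alpha\rangle.$$
The first claim follows from the Cauchy–Schwarz inequality and minimisation over $v$.

By (C2), the variance is at most $2Bn^{-1}\{\|u_\alpha\|+(1+t)\|\nu_\alpha\|\}^2$. Here $\|u_\alpha\|^2\le nDJ_\alpha(\mu)$ and $\|\nu_\alpha\|^2\le CJ_\alpha(\mu)$. So the variance and the squared bias are both at most $CDJ_\alpha(\mu)$. Finally, $DJ_\alpha(\mu)\le C\omega^2(D)$ by equivalence of the norms. $\square$

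## 4 Confidence intervals

The only unknown in the bias bound is $J_\alpha(g)$, which does not depend on $\mu$. We will estimate an upper bound for it, using a second regularisation.

Let $\{0\}=\mathcal W_0\subset\mathcal W_1\subset\cdots$ be finite dimensional subspaces of $L^2(W)$. We require that $K^*$ is injective on each of them and that $\bigcup_kK^*\mathcal W_k$ is dense in $L^2(Z)$. Let $\Psi_k$ be the projection on $\mathcal W_k$. Let $\Lambda_k$ be the Hilbert–Schmidt norm of the inverse of $\Psi_kKK^*$ on $\mathcal W_k$, with $\Lambda_0=0$. Note that $\Lambda_k^2\ge\dim\mathcal W_k\to\infty$. Spectral cut-off corresponds to $\mathcal W_k=\mathrm{span}(\psi_1,\dots,\psi_k)$, for which $\Lambda_k^2=\sum_{j\le k}\lambda_j^{-4}$.

For $D$ in the grid $\mathcal D=\{2^ln^{-1/2}:l=0,1,\dots\}$, put $k(D)=\max\{k:\Lambda_k\le nD\}$ and
$$T(D)=\min_{v\in\mathcal W_{k(D)}}\Big\{\|g-K^*v\|_*^2+\frac{\|v\|^2}{nD}\Big\},\qquad D_n=D_n(P)=\min_{D\in\mathcal D}\{D+T(D)\}.$$
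At the minimising $D$, both $D$ and $T(D)$ are at most $D_n$. Hence
$$J_\alpha(g)\le D_n\quad\text{whenever}\quad\alpha^2\le1/(nD_n). \tag{4.1}$$

We now express $T(D)$ without reference to $\varphi$ or $\sigma^2$. By (3.1),
$$\|g\|_*^2=\|r\|_*^2-2\langle r,\varphi\rangle+\langle\varphi,A\varphi\rangle=\|r\|_*^2-t\|K^*y\|^2-E(q(W)Y^2)+E(q(W)V^2). \tag{4.2}$$
By homoskedasticity, the last term equals $\sigma^2Eq(W)=0$. Thus the norm of $g$ can be computed without inverting $K$, although $g$ itself cannot.

Let $M=E(Y|Z,W)$. The functions $y$, $r_0$, $r$,
$$e=(\mathrm{Id}-\Pi_n)r_0\qquad\text{and}\qquad\ell=KA^{-1}g=KA^{-1}r-y$$
are images of $M$ under known linear maps of norm at most $C$. Write $\ell=LM$. With $k=k(D)$, let
$$R_D=\{\Psi_kKA^{-1}K^*+(nD)^{-1}\}^{-1}\Psi_k,$$
where the inverse is taken on $\mathcal W_k$. The minimiser in $T(D)$ is $v_D=R_D\ell$, and $T(D)=\|g\|_*^2-\langle\ell,R_D\ell\rangle$.

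Let $N_0$ be the self-adjoint operator on $L^2(Z,W)$ with quadratic form
$$M\mapsto\langle r-e,A^{-1}(r+e)\rangle-t\|K^*y\|^2,$$
and put $N_D=N_0-L^*R_DL$. Then (4.2) gives
$$T(D)=\langle M,N_DM\rangle-E(q(W)Y^2)+\|e\|_*^2. \tag{4.3}$$
We show in the next section that $N_D$ is Hilbert–Schmidt, and we denote its kernel by $N_D(\cdot,\cdot)$.

With $X_i=(Z_i,W_i)$ and $m=n/2$, the interval is obtained in three steps.

1. From the first half of the sample, compute
$$\hat T(D)=\frac1{m(m-1)}\sum_{\substack{i,j\le m\\ i\ne j}}Y_iY_jN_D(X_i,X_j)-\frac1m\sum_{i\le m}q(W_i)Y_i^2$$
and $\hat D=\min_{D\in\mathcal D}\{D+\hat T(D)_+\}$.

2. Let $\bar D$ be the smallest element of $\mathcal D$ that is at least $\max(2,16C_2/\delta)\hat D$, where $C_2$ is the constant in Proposition 5.1.

3. Put $\hat\alpha^2=1/(n\bar D)$ and report
$$\hat I=\hat\theta_{\hat\alpha}\pm(2C_1/\delta)^{1/2}\,\omega(\bar D).$$

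The constants are computable from $B$, $\kappa$, $c_q$ and $t$. They are conservative, and we make no claim about performance in small samples.

## 5 Properties of the estimator of the bias bound

The next result shows that $\hat D$ has the order of $D_n$. The search over the grid costs no logarithmic factor.

**Proposition 5.1.** *There is a constant $C_2$ such that, for all $P\in\mathcal P_n$:*

1. *$E\{\hat T(D)-T(D)\}^2\le C_2D\{D+T(D)\}$ for all $D\in\mathcal D$;*
2. *$E\hat D\le(1+C_2^{1/2})D_n$;*
3. *$P(\hat D<xD_n)\le8C_2x$ for $0<x\le1/2$.*

**Proof.** The map $M\mapsto r-e=\Pi_nr_0+tK^*KK^*y$ has Hilbert–Schmidt norm at most $n^{1/2}+t\kappa^{1/2}$. Hence $\|N_0\|_{HS}\le Cn^{1/2}$, while the operator norm of $N_0$ is at most $C$. On $\mathcal W_k$ we have $\Psi_kKA^{-1}K^*\ge(1+t)^{-1}\Psi_kKK^*$, so
$$\|R_D\|_{HS}\le(1+t)\Lambda_{k(D)}\le CnD.$$
Also $L^*R_DLM=L^*v_D$, $\|v_D\|^2\le nDT(D)$ and $\|M\|^2\le B$. Therefore
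$$\|N_DM\|^2\le C\{1+nDT(D)\},\qquad\|N_D\|_{HS}^2\le C(n+n^2D^2).$$

The $U$-statistic in $\hat T(D)$ has mean $\langle M,N_DM\rangle$. By (C2) and the variance formula for $U$-statistics of order two, its variance is at most
$$\frac{4B\|N_DM\|^2}{m}+\frac{2B^2\|N_D\|_{HS}^2}{m(m-1)}\le C\{n^{-1}+DT(D)+D^2\}.$$
The second term of $\hat T(D)$ has variance at most $B^2/m$. By (4.3) and (C3), the absolute bias of $\hat T(D)$ is $\|e\|_*^2\le Cn^{-1/2}$. Since $D^2\ge1/n$, the first claim follows.

For the second claim, use $\hat D\le D+T(D)+|\hat T(D)-T(D)|$ at the value of $D$ that attains $D_n$.

Finally, suppose that $\hat D<xD_n$. Then some $D\in\mathcal D$ with $D<xD_n$ satisfies
$$D+\hat T(D)<xD_n\le\{D+T(D)\}/2.$$
This implies $T(D)-\hat T(D)>\{D+T(D)\}/2$. For a given $D$, Markov's inequality bounds the probability of this event by $4C_2D/\{D+T(D)\}\le4C_2D/D_n$. The grid points below $xD_n$ sum to at most $2xD_n$, which proves the third claim. $\square$

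## 6 Coverage and length

**Proposition 6.1.** *Assume (C0) and (S). For every $\mu\in L^2(Z)$, the interval $\hat I$ is honest, and*
$$E_P|\hat I|\le C\,\omega(D_n(P))\qquad\text{for all }P\in\mathcal P_n.$$

**Proof.** By Proposition 5.1, the event $\{\bar D\ge D_n\}$ has probability at least $1-\delta/2$. On this event, (4.1) gives $J_{\hat\alpha}(g)\le\bar D$. Conditionally on the first half of the sample, Proposition 3.2 and Markov's inequality then bound the probability of non-coverage by $\delta/2$.

For the length, note that $E\bar D\le CD_n$. As $\omega^2$ is concave and vanishes at zero, $E\omega(\bar D)\le\omega(E\bar D)\le C\omega(D_n)$. $\square$

The following conditions on $g$ affect only the length. They are not needed for coverage, and the procedure does not use them.

**Corollary 6.2.** *Assume (C0) and (S).*

1. *If $P\in\mathcal P_n$ for all $n$, then $\sup_{\|\mu\|\le1}E_P|\hat I|\to0$.*
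2. *If in addition $g=K^*v$ with $v$ in some $\mathcal W_k$, this supremum is $O(n^{-1/4})$.*
3. *Use spectral cut-off, and suppose that $\Lambda_k=O(\lambda_k^{-2\beta_0})$ for some $\beta_0\ge1$. Let $\beta>0$, $0\le\gamma\le1$ and $\beta'=\min(\beta/\beta_0,1)$. Uniformly over $\|\mu\|_{[\gamma]}\le1$ and over $P\in\mathcal P_n$ with $\|g\|_{[\beta]}\le1$,*
$$E_P|\hat I|=O\big(n^{-(\beta'+\gamma)/(2\beta'+2)}\big).$$

**Proof.** By (2.2), it suffices to bound $D_n$. Given $\eta>0$, choose $v$ in some $\mathcal W_k$ with $\|g-K^*v\|_*^2\le\eta$, and take $D\in\mathcal D\cap[\eta,2\eta)$. This shows that $\limsup D_n\le3\eta$, which proves the first claim. In the second case, $D=n^{-1/2}$ gives $D_n\le(1+\|v\|^2)n^{-1/2}$ once $n\ge\Lambda_k^2$.

In the third case, let $k=k(D)$. Since $\Lambda_{k+1}>nD$, we have $\lambda_{k+1}^2=O((nD)^{-1/\beta_0})$. Minimising coordinate by coordinate gives
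$$T(D)\le C\sum_{j>k}\langle g,\varphi_j\rangle^2+C\sum_{j\le k}\frac{\langle g,\varphi_j\rangle^2}{1+nD\lambda_j^2}=O\big((nD)^{-\beta/\beta_0}+(nD)^{-\min(\beta,1)}\big).$$
This is $O((nD)^{-\beta'})$. Now take $D\in\mathcal D$ within a factor two of $n^{-\beta'/(\beta'+1)}$. $\square$

One may take $\beta_0=1$ for geometrically decreasing singular values, and $\beta_0=1+1/(4p)$ when $\lambda_j\asymp j^{-p}$. The value $\beta_0=3/2$ is always admissible, because $k\lambda_k^2\le\kappa$.

If $\sigma^2$ is known, (S) is not needed. One takes $q=1$ and $t=0$, so that the last term of (4.2) is $\sigma^2$, and adds this number to $\hat T(D)$.

## 7 Lower bounds

We now assume only (C0), unless (S) is mentioned. Define
$$L_n(P,\mu)=\inf\{E_P|I|:\ I\text{ is honest for }\langle\varphi,\mu\rangle\}.$$
The interval may be tailored to $P$, so a lower bound on $L_n$ applies to every honest procedure.

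Fix $0<s_0^2\le B/20$. Let $\mathcal N_n$ be the set of laws in $\mathcal P_n$ that satisfy (C1)–(C3) with $B/4$ in place of $B$, and under which $Y$ given $(Z,W)$ is normal with variance $s^2(Z,W)\ge s_0^2$. Constants may now also depend on $s_0$.

For $P\in\mathcal N_n$, put $G=E(V|Z,W)$ and $K_Gh=E(Gh(Z)|W)$. The operator $K_G$ is Hilbert–Schmidt, with $\|K_G\|^2_{HS}\le\kappa EG^2$. Our bounds use the two-point argument of Low (1997), with a perturbation that preserves homoskedasticity.

**Lemma 7.1.** *There is $0<c_0\le1$ with the following property. Let $P\in\mathcal N_n$, $\|h\|^2\le c_0$ and $0\le d\le c_0$, and put*
$$\Delta=K(h^2)-(Kh)^2-2K_Gh-d.$$
*If $n(\|Kh\|^2+\|\Delta\|^2)\le c_0$, then $L_n(P,\mu)\ge(1/2-\delta)|\langle h,\mu\rangle|$ for every $\mu$.*

**Proof.** We have the pointwise bounds
$$|Kh|\le(\kappa c_0)^{1/2},\qquad|\Delta|\le\kappa c_0+2(B\kappa c_0)^{1/2}+c_0.$$
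For small $c_0$, therefore, $|\Delta|\le s_0^2/2$. Define $P'$ by letting $Y$ given $(Z,W)$ be $N(M+Kh,\,s^2-\Delta)$.

Under $P'$, the variable $V'=Y-\varphi(Z)-h(Z)$ has conditional mean $G+Kh-h$ given $(Z,W)$. Since $E(G|W)=0$, we obtain $E'(V'|W)=0$ and
$$E'(V'^2|W)=\sigma^2-\Delta-2K_Gh+K(h^2)-(Kh)^2=\sigma^2+d.$$
Thus $P'$ satisfies (2.1) with structural function $\varphi+h$. For small $c_0$ it satisfies (C1), and the pointwise bounds give (C2). It satisfies (C3) because each regression $E(q(W)Y|Z)$ changes by at most $\|Kh\|\le(c_0/n)^{1/2}$ in norm.

The Kullback–Leibler divergence between the two samples is at most
$$\frac n2\Big(\frac{\|Kh\|^2}{s_0^2}+\frac{\|\Delta\|^2}{s_0^4}\Big).$$
By Pinsker's inequality, their total variation distance is at most $1/2-\delta$ for small $c_0$. Under $P$, an honest interval then contains both $\theta$ and $\theta+\langle h,\mu\rangle$ with probability at least $1-2\delta-(1/2-\delta)=1/2-\delta$. $\square$

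**Proposition 7.2.** *Let $P\in\mathcal N_n$ for all $n$. Then*
$$\sup_{\|\mu\|\le1}L_n(P,\mu)\to0\quad\text{if and only if (S) holds.}$$
*If (S) fails, the supremum is at least $c$ for every $n$. Moreover, for every positive sequence $\epsilon_n\to0$ there is then a fixed $\mu$ with $\limsup_nL_n(P,\mu)/\epsilon_n=\infty$.*

**Proof.** Sufficiency is Corollary 6.2. Suppose that (S) fails. For a finite set $F$, consider the convex set
$$\mathcal C_F=\{Ku:\ u\ge0,\ u=0\text{ on }F,\ Eu(Z)=1\}\subset L^1(W).$$
We claim that its closure contains the constant $1$. Otherwise the Hahn–Banach theorem gives a bounded $q$ and $c'>0$ with $E(qKu)\ge Eq+c'$ for all such $u$. As $E(Ku)=1$, this reads $E\{uK^*(q-Eq)\}\ge c'$. Hence $K^*(q-Eq)\ge c'$ almost surely outside $F$, which is (S) after rescaling.

Let $F_l$ consist of the $l$ heaviest atoms of $Z$, or of all atoms if there are fewer. Since $0\le Ku\le\kappa$, approximation in $L^1$ implies approximation in $L^2$. So there is $u_l\ge0$, vanishing on $F_l$, with $Eu_l(Z)=1$ and $\|Ku_l-1\|\le1/l$.

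Partition the complement of $F_l$ into countably many cells of probability at most $1/l$. Let $h_l=\pm u_l^{1/2}$, with an independent fair sign on each cell. For $f\in L^2(Z)$, averaging over the signs gives
$$E_{\rm signs}\langle h_l,f\rangle^2=\sum_{\text{cells }H}\langle1_Hu_l^{1/2},f\rangle^2\le\sup_H\|1_Hf\|^2.$$
The right side is at most $\|f\|^2$, and it tends to zero as $l\to\infty$. Since $K$ and $K_G$ are Hilbert–Schmidt, dominated convergence yields $E_{\rm signs}(\|Kh_l\|^2+\|K_Gh_l\|^2)\to0$. We can therefore fix signs such that $Kh_l\to0$ and $K_Gh_l\to0$.

Take $h=c_0^{1/2}h_l$ and $d=c_0$. Then $\|h\|^2=c_0$. Using $|Kh_l|\le\kappa^{1/2}$, we find
$$\Delta=c_0(Ku_l-1)-c_0(Kh_l)^2-2c_0^{1/2}K_Gh_l\to0\quad\text{in }L^2(W).$$
For each $n$, Lemma 7.1 therefore applies with some $l=l(n)$. It gives $L_n(P,\mu)\ge c|\langle h_{l(n)},\mu\rangle|$ for all $\mu$. Taking $\mu=h_{l(n)}$ bounds the supremum from below. The last claim follows from the uniform boundedness principle, because $\|h_{l(n)}/\epsilon_n\|\to\infty$. $\square$

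We next ask how much can be gained when (S) holds.

**Proposition 7.3.**

1. *For every $P\in\mathcal N_n$, $\ \sup_{\|\mu\|\le1}L_n(P,\mu)\ge cn^{-1/4}$.*
2. *If $P\in\mathcal N_n$ and $G=0$, then $L_n(P,\mu)\ge c\,\omega(n^{-1/2})$ for every $\mu$.*
3. *Under (S), for every $\mu$ and every $D\in[2n^{-1/2},1]$,*
$$c\,\omega(D)\le\sup_{P\in\mathcal P_n:\,D_n(P)\le D}L_n(P,\mu)\le\sup_{P\in\mathcal P_n:\,D_n(P)\le D}E_P|\hat I|\le C\omega(D).$$

**Proof.** We apply Lemma 7.1 with $d=0$, and $\eta$ denotes a sufficiently small constant. Note that
$$0\le K(h^2)-(Kh)^2=\mathrm{Var}(h(Z)|W)\le\kappa\|h\|^2.$$
For the first claim, take $h=\eta n^{-1/4}\varphi_j$ and $\mu=\varphi_j$. By compactness, $Kh$ and $K_Gh$ tend to zero as $j\to\infty$. So the lemma applies for large $j$.

For the other claims, let $\mu\neq0$ and
$$h_D=\frac{\eta}{\omega(D)}\sum_j\frac{D\langle\mu,\varphi_j\rangle}{1+nD\lambda_j^2}\varphi_j.$$
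Direct calculation gives
$$\langle h_D,\mu\rangle=\eta\,\omega(D),\qquad\|h_D\|^2/D+n\|Kh_D\|^2=\eta^2. \tag{7.1}$$
If $G=0$ and $D=n^{-1/2}$, then $|\Delta|\le\kappa\eta^2n^{-1/2}$ for $h=h_D$. This proves the second claim.

For the third, let $P^h$ be the law under which $Y$ given $(Z,W)$ is
$$N\big(-Kh,\ B/10-\mathrm{Var}(h(Z)|W)\big).$$
If $\|h\|^2+n\|Kh\|^2$ is small enough, then $P^h\in\mathcal N_n$, with $\varphi=-h$, $\sigma^2=B/10$ and $G=h-Kh$. For the perturbation $2h$ we have $K_G(2h)=2\mathrm{Var}(h(Z)|W)$, so $\Delta=0$. Hence
$$L_n(P^h,\mu)\ge c|\langle h,\mu\rangle|. \tag{7.2}$$
Take $h=h_D$. Since $\|g\|\le\|G\|\le\|h\|$, we have $D_n(P^h)\le n^{-1/2}+C\eta^2D\le D$. The lower bound follows from (7.1) and (7.2), and the upper bound is Proposition 6.1. $\square$

Thus, under (S), the single interval $\hat I$ is minimax up to constants on each of these classes, for every functional. At laws in $\mathcal N_n$ with $G=0$ we have $D_n=n^{-1/2}$, so $\hat I$ is within a constant of the best honest interval designed for that particular law. The laws compared in the proof share the same $\sigma^2$, so knowing it does not remove these bounds.

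The last result concerns source classes.

**Proposition 7.4.** *Assume (S) and $\inf_j\lambda_{j+1}/\lambda_j>0$. Let $\beta>0$, $0\le\gamma\le1$ and $\bar\beta=\min(\beta,1)$. For every $n$ there are $\mu$ with $\|\mu\|_{[\gamma]}\le1$ and $P\in\mathcal P_n$ with $\|g\|_{[\beta]}\le1$ such that*
$$L_n(P,\mu)\ge c\,n^{-(\bar\beta+\gamma)/(2\bar\beta+2)}.$$

**Proof.** If $\beta\ge1$, let $Y$ be $N(0,B/10)$ and independent of $(Z,W)$. Apply the second claim of Proposition 7.3 with $\mu=\lambda_j^\gamma\varphi_j$, where $\lambda_j\asymp n^{-1/4}$.

Let $\beta<1$. Diagonalising $A^{-1/2}K^*KA^{-1/2}$ gives functions $e_j$ with $K^*Ke_j=\tilde\lambda_j^2Ae_j$ and $\langle e_j,Ae_j\rangle=1$. By the min-max principle, $\tilde\lambda_j\asymp\lambda_j$. We have $\|Ke_j\|=\tilde\lambda_j$ and $\|Ae_j\|\le C$. Since $\|K^*v\|_{[1]}\le\|v\|$, we also have $\|Ae_j\|_{[1]}\le1/\tilde\lambda_j$. Hölder's inequality gives
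$$\|Ae_j\|_{[x]}\le C\tilde\lambda_j^{-x}\qquad(0\le x\le1).$$
Choose $j$ with $\tilde\lambda_j\asymp n^{-1/(2\beta+2)}$, and put $h=\eta\tilde\lambda_j^\beta e_j$ and $\mu=\eta\tilde\lambda_j^\gamma Ae_j$. Under $P^h$,
$$g=Ah-K^*(tKK^*Kh+qKh).$$
Hence $\|g\|_{[\beta]}$, $\|\mu\|_{[\gamma]}$, $\|h\|$ and $n^{1/2}\|Kh\|$ are all at most $C\eta$. For small $\eta$, (7.2) applies with $\langle h,\mu\rangle=\eta^2\tilde\lambda_j^{\beta+\gamma}$. $\square$

Under these conditions, the exponent in Corollary 6.2 is sharp if $\beta_0=1$ or $\beta\ge\beta_0$. We have not determined the optimal exponent over source classes when $\beta_0>1$ and $\beta<\beta_0$.

It matters which error is homoskedastic. Suppose instead, as in the instrumental regression simulations of FHV, that $Y=(K\varphi)(W)+U$, with $U$ normal and independent of $(Z,W)$. Require coverage over $\|\varphi\|\le1$. Low's argument, applied to $\varphi=0$ and to $\varphi=h_D$ with $D=1$, gives an expected length of at least $c\,\omega(1)$ at $\varphi=0$, where $c$ now depends on the variance of $U$. This holds whether or not (S) does, and $\sup_{\|\mu\|\le1}\omega(1)=1$.

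## 8 An example with a censored regressor

Let $W$, $\zeta$ and $\xi$ be independent. The instrument $W$ has density $p(w)=1+\frac12\cos(2\pi w)$ on $[0,1)$. The variable $\zeta$ has the wrapped normal density $f$ with Fourier coefficients $e^{-j^2}$, and $\xi$ is standard normal. For $0\le z_0<1/2$, put
$$Z^*=W+\zeta\pmod 1,\qquad Z=\max(Z^*,z_0),\qquad Y=\varphi(Z)+\sin(2\pi\zeta)+\xi,$$
where $\varphi$ is any function of bounded variation. Write $*$ for circular convolution, and let $f_1(x)=f(x)\sin(2\pi x)$. The regressor is endogenous, since $E(V|Z^*)=(p*f_1)/(p*f)\ne0$.

We consider $\theta=\int_{1/2}^1\varphi(z)dz$, so that $\mu=1_{[1/2,1)}/(p*f)$. Let $\Pi_n$ be the conditional expectation given the interval $[i/n,(i+1)/n)$ that contains $Z$.

**Proposition 8.1.** *Let $B$ be large enough, depending on $\varphi$. At the law $P$ just described, the following statements hold for all large $n$.*

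1. *If $z_0>0$, then $E_P|\hat I|\le Cn^{-1/4}$, for a choice of $q$ and $\mathcal W_k$ that depends only on the design.*
2. *If $z_0=0$, then $L_n(P,\mu)\ge c(\log n)^{-1/2}$.*
3. *Let $z_0>0$ and $\epsilon>0$, and enlarge the model by replacing homoskedasticity with $E(V^2|W)\le B$. Then every interval that is honest over the enlarged model has expected length at least $n^{-\epsilon}$.*

**Proof.** Condition (C0) holds because $f$ is bounded, $p*f\ge1/2$, and no Fourier coefficient of $f$ vanishes. The error $V$ is centred and independent of $W$. On $(z_0,1)$,
$$E(q(W)Y|Z=\cdot)=\{\varphi\cdot((qp)*f)+(qp)*f_1\}/(p*f).$$
This regression, including its value at $z_0$, has total variation bounded uniformly over $|q|\le1$. So the left side of (C3) is $O(1/n)$. For large $B$, conditions (C1)–(C3) therefore hold for all $n$ with $B/4$ in place of $B$.

For the first claim, the Weierstrass theorem gives a trigonometric polynomial with integral zero that is at least one on $[z_0,1]$. It equals $\tilde q*f$ for a trigonometric polynomial $\tilde q$ with integral zero. Since $E(q(W)|Z^*)=((qp)*f)/(p*f)$, a positive multiple $q$ of $\tilde q/p$ satisfies (S).

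Let $\mathcal W_k$ consist of the trigonometric polynomials of degree less than $k$, divided by $p$. The operator $K^*$ is injective on $\mathcal W_k$, because a trigonometric polynomial that vanishes on an interval is zero. The union of the $K^*\mathcal W_k$ is dense, because $K$ is injective. The function $(qp)*f_1$ is a trigonometric polynomial, so it equals $\tilde v*f$ for a trigonometric polynomial $\tilde v$. Conditioning first on $Z^*$ and then on $Z$ gives $g=K^*(\tilde v/p)$. The second claim of Corollary 6.2 now applies.

For the second claim, note that $P\in\mathcal N_n$ for any admissible $s_0\le1$, with $G=\sin(2\pi(Z-W))$. Take $d=c_0$ and $h(z)=c_0^{1/2}\,\mathrm{sign}\,\sin(2\pi jz)$, with $j$ odd. Then $K(h^2)=d$ and $|\langle h,\mu\rangle|=c_0^{1/2}/(2j)$. The function $h$ contains only frequencies of absolute value at least $j$, so
$$\|Kh\|+\|\Delta\|\le Ce^{-(j-1)^2}.$$
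Lemma 7.1 applies for large $n$, with $j$ the smallest odd integer exceeding $1+(\log n)^{1/2}$.

For the third claim, take $h(z)=\chi(z)\sin(2\pi jz)$. Here $\chi$ is infinitely differentiable with compact support in $(z_0,1)$, $|\chi|\le1$ and $\chi(1/2)=1$. Integration by parts gives $|\langle h,\mu\rangle|\sim1/(2\pi j)$, and $\|Kh\|=O(j^{-N})$ for every $N$. Choose $j\asymp n^{\epsilon/2}$. For large $B$ and $n$, the law of $(Y+(Kh)(W),Z,W)$ belongs to the enlarged model, with structural function $\varphi+h$. Given $(W,\zeta)$ this is a normal shift, so the divergence between the samples is at most $n\|Kh\|^2/2\to0$. The last step in the proof of Lemma 7.1 completes the argument. $\square$

The functional involves only values of $\varphi$ away from the censored region, the problem is severely ill-posed, and $\varphi$ may have jumps. Neither homoskedasticity nor censoring alone permits an honest interval of polynomial length here, but together they do. The constant in the first claim depends on $z_0$, and we do not claim uniformity as $z_0\to0$.
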